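# Report: Choosing the Question in Ski Rental with Noisy Experts

Claude

*Autonomous unpublished manuscript*

## 1 Problem Statement and Introduction

A skier may rent at rate 1 or buy at price 1, and does not know the length $y$ of the season. Huang [1] gives the skier an expert who answers "is $y\ge1$?" correctly with probability $p$. For a perfect expert this is clearly the right question. We ask whether it remains the right question when experts make mistakes, and what the skier gains by choosing other ones.

Write $q=1-p$. We assume that the experts' errors are independent of the skier's coin flips. Call an algorithm *safe* if it keeps the classical ratio $e/(e-1)$ when the experts are merely guessing. We prove three results.

1. **One expert of known accuracy.** For every $p\in(\frac12,1)$ we find the exact optimal ratio over all randomized yes/no questions. The optimal question has a random threshold below the price of the skis. Every fixed question is strictly worse.
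2. **Many experts with any known error law.** A safe algorithm that only asks "is $y\ge1$?" gains nothing, even from perfect experts. With chosen questions, the best safe ratio lies between $1+\Omega(\gamma)$ and $1+O(\gamma\ln^2(e/\gamma))$. Here $\gamma$ is, up to normalization, the expected number of guesses needed to identify the set of experts who are wrong.
3. **Unknown accuracy and correlation.** One safe algorithm, told nothing about the errors, is near-optimal in two settings.
   - With $n$ independent experts of accuracy $p\ge\frac12$, its ratio is $1+O(n^2)\big(\frac12+\sqrt{pq}\big)^n$. No algorithm with bounded ratio under guessing has a better base.
   - With arbitrarily correlated experts of accuracy at least $p\ge\frac12$, its worst-case ratio tends to $1+2q/(e-1)$ as $n\to\infty$, which is optimal. Asking everyone the same question gives only $1+\Theta(\sqrt q)$.

### 1.1 Online Algorithms

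An algorithm chooses a possibly random buy time $T\in[0,\infty]$. It pays $y$ if $y<T$ and $1+T$ otherwise. The offline optimum is $\min(y,1)$. The *excess* at $y$ is

$$\frac{\mathbb E[\text{cost}]}{\min(y,1)}-1 .$$

The excess of an algorithm is the supremum over $y>0$, and its competitive ratio is one plus its excess.

### 1.2 Predictors

Before the season, the skier asks expert $i=1,\dots,n$ whether $y\in Q_i$, for a Borel set $Q_i$ of the skier's choice. The sets may be random and may depend on earlier answers. Expert $i$ replies

$$z_i=\mathbf 1\{y\in Q_i\}\oplus E_i .$$

The *error vector* $E\in\{0,1\}^n$ is independent of the skier's coins, but its coordinates may be correlated in any way. Expert $i$ has accuracy $\Pr(E_i=0)$. The experts are *guessing* if $E$ is uniform.

For independent experts, this is the model of [1] with the question left free. For correlated experts, independence from the skier's coins is a real restriction, as the end of Section 3.5 shows.

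## 2 Previous Approaches

### 2.1 A Fixed Question

Without predictions the optimal randomized ratio is $e/(e-1)$ [2]. For one expert asked "is $y\ge1$?", Huang [1] obtains the deterministic ratio $\frac12\big(3-p+\sqrt{1+2p-3p^2}\big)$ and a randomized ratio of $1+\Theta(\sqrt q)$. That report sets aside the case of several experts because their errors need not be independent.

Anand, Ge and Panigrahi [3] prove square-root upper and lower bounds for noisy classifiers of the same label. Other work treats predicted season lengths [4, 5], predicted probabilities [6] and stochastic signals [7].

**Status:** In all of these models, the quantity to be predicted is fixed in advance.

### 2.2 Chosen Advice

In advice models the designer decides what the bits mean. The advice may be either correct or adversarial [8], or contain a bounded number of wrong answers [9]. In the model of Emek, Gil, Pacut and Schmid [10], advice occasionally overwrites an algorithm's random bits. Section 3.4 shares their idea of letting advice steer the seed of a classical algorithm.

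**Status:** We know of no earlier optimization over questions for ski rental with $p$-accurate or correlated experts.

### 2.3 Coding and Guessing

Asking about random unions of classes is the method of error-correcting output codes [11]. That a secret random code protects against oblivious errors is a standard idea in coding theory. The expected number of guesses was studied by Massey [12] and Arikan [13], and decoding by ranking noise patterns appears in [14].

**Status:** We borrow these tools. The new step turns the decoder's evidence into a buy time that has exactly the classical distribution under guessing.

## 3 Concrete Findings

### 3.1 Notation

$$c=\frac1{e-1},\qquad F(t)=c\,(e^{\min(t,1)}-1).$$

By convexity, $F(y)\le y$, and $F^{-1}(\lambda)\le(e-1)\lambda$ for $\lambda\in[0,1]$. The excess of a fixed buy time $T$ satisfies the following.

- If $y<1$, it equals $\mathbf 1\{T\le y\}(1+T-y)/y$, which is at most $\mathbf 1\{T\le y\}/y$.
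- If $T\le1\le y$, it equals $T$.
- If $y=3$, it is at least $\min(T,1)$.

An *ordering* is a bijection $\operatorname{rank}:\{0,1\}^n\to\{1,\dots,2^n\}$. For a law $P$ on $\{0,1\}^n$ with sorted probabilities $P_1\ge P_2\ge\cdots$, put

$$\gamma(P)=2^{-n}\sum_i\big(i-\tfrac12\big)P_i\ \in\ \big[2^{-n-1},\tfrac12\big].$$

### 3.2 Lemmas

**Lemma 3.2.1.** Let $H$ be a positive, decreasing, continuous and piecewise $C^1$ function on $[0,1]$ with integral 1. Let $\mu_H$ have density $-yH'(y)$ on $(0,1)$ and an atom of mass $H(1)$ at $y=3$.

Then $\mu_H$ is a probability measure. The average ratio $C(t)$ of a buy time $t\le1$ satisfies $C(0)=H(0)$ and $C'=H+H'$. A buy time $t>1$ costs the same as $t=1$ when $y<1$, and strictly more when $y=3$.

*Proof.* Integration by parts gives total mass $\int_0^1H=1$. Also

$$\int_{y\ge t}\frac{d\mu_H}{\min(y,1)}=H(t),\qquad\text{so}\qquad C(t)=-\int_0^tyH'(y)\,dy+(1+t)H(t).$$

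Differentiate. The last claim is immediate. ∎

**Lemma 3.2.2** (classical [2]). A buy time with distribution function $F$ has excess exactly $c$ at every $y$. Under $\mu_0=\mu_H$ with $H(t)=ce^{1-t}$, every buy time $t\le1$ has average ratio $1+c$, and every later one has more.

*Proof.* For $y\le1$, the expected cost minus $y$ is $F(y)-\int_0^yF=cy$. Beyond $y=1$ the cost is constant. For $\mu_0$, apply Lemma 3.2.1 with $H+H'=0$. ∎

**Lemma 3.2.3.** If the experts are guessing, the law of $T$ does not depend on $y$.

*Proof.* Each answer is a fair coin, independent of the skier's coins and of the earlier answers. ∎

**Lemma 3.2.4.** Suppose a safe algorithm asks every expert "is $y\ge1$?". Then its ratio is at least $e/(e-1)$ under every fixed error law.

*Proof.* First let the experts guess. By safety and Lemmas 3.2.2 and 3.2.3, $T\le1$ almost surely. Moreover the ratio equals $1+c$ at $y=3$ and at almost every $y<1$.

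The ratio at $y=3$ is $\mathbb E[1+T]$. Its limit as $y\uparrow1$ is $\mathbb E[1+T]-\Pr(T=1)$. Hence $T<1$ almost surely. Every answer vector has positive probability, so this holds after every answer vector.

Now take any error law. In all seasons $y<1$, the buy time has the same law $\nu$, which is carried by $[0,1)$. As $y\uparrow1$ its ratio tends to $\mathbb E_\nu[1+T]$, which is also the ratio that $\nu$ would have at every $y\ge1$. So the worst ratio over short seasons is the competitive ratio of $\nu$ used without predictions. This is at least $1+c$. ∎

### 3.3 Single Expert

Fix $p\in(\frac12,1)$, and put $g=p-q$ and $\kappa=g/p$. For $\delta>0$ and $u\in[0,1]$, define

$$a(u)=\ln\Big(1+\frac{qu}{\delta}\Big),\qquad s=a(1),\qquad M(u)=\delta+q+pu,$$

$$b(u)=M(u)^{-\kappa}\Big(M(0)^\kappa s+\int_0^uM(v)^{\kappa-1}\big(p+g\,a(v)\big)\,dv\Big).$$

**Theorem 3.3.1.** The equation $b(1)=1$ has a unique solution $\delta=\delta(p)$. With one expert of accuracy $p$, the optimal competitive ratio is $1+\delta(p)$. It is attained as follows:

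> Draw $u$ uniformly from $[0,1]$ and ask "is $y\ge b(u)$?". Buy at $a(u)$ if the answer is yes, and at $b(u)$ if it is no.

For every fixed question $Q$, the infimum of the ratios of randomized algorithms asking $Q$ is strictly larger.

*Proof.* The value $b(1)$ is continuous in $\delta$. It tends to $\infty$ as $\delta\to0$ and to 0 as $\delta\to\infty$. Fix any root of $b(1)=1$. We show that $1+\delta$ is the optimal ratio, which also proves uniqueness.

Since $g\int_0^1M^{\kappa-1}=M(1)^\kappa-M(0)^\kappa$, the number $b(1)$ is a proper convex combination of $s$ and the values $p/g+a(v)>1$. Hence $s<1$. Differentiation gives

$$M\,b'=p-g(b-a),\qquad b(0)=s. \tag{1}$$

The difference $b-a$ starts below $p/g$. It cannot reach $p/g$, because its derivative there would be $-a'<0$. So $b$ increases strictly from $s$ to 1, while $a$ increases strictly from 0 to $s$.

*Upper bound.* For $y\le1$, let $X(y)$ be the expected cost minus $y$.

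**Case 1:** $y=a(v)$. Here $X=q\int_0^v(1+a(u)-y)\,du$, so

$$\frac{dX}{dv}=q-qv\,a'(v)=\delta\,a'(v).$$

**Case 2:** $y=b(v)$. Here

$$X=\int_0^v\big(1+p\,a(u)+q\,b(u)-y\big)\,du+q\int_v^1\big(1+a(u)-y\big)\,du .$$

By (1),

$$\frac{dX}{dv}=p-g\big(b(v)-a(v)\big)-(q+pv)\,b'(v)=\delta\,b'(v).$$

The two expressions for $X$ agree at $y=s$, so $X(y)=\delta y$ on $(0,1]$. The cost is constant for $y\ge1$. Thus the ratio equals $1+\delta$ at every $y$.

*Lower bound.* We construct a prior. On $[s,1]$, let $H(b(u))$ be a constant multiple of $M(u)^{-q/p}$. Extend $H$ continuously to $[0,s]$ by solving the second equation below backward from $s$. The first equation follows from (1).

$$qH(b(u))+\big(p-g(b(u)-a(u))\big)H'(b(u))=0, \tag{2}$$

$$q\,(H+H')(a(u))+gH(b(u))=0. \tag{3}$$

By (3), $e^tH(t)$ decreases on $[0,s]$, so $H>0$ and $H+H'<0$ there. On $[s,1]$ we have $H'<0$. We also have $H+H'\ge0$ there, by (2) and the bound $p-g(b-a)\ge q$. Normalize $H$ to have integral 1 and use the prior $\mu_H$.

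Fixing the skier's coins fixes a question and two buy times $\alpha\le\beta$. By Lemma 3.2.1 we may assume $\beta\le1$. Whatever the question, the expected cost at $y$ is at least $p$ times the smaller of the two costs plus $q$ times the larger.

The earlier time is strictly cheaper only when $y\ge\beta$, where it saves $\beta-\alpha$. The average ratio is therefore at least

$$\Psi(\alpha,\beta)=qC(\alpha)+pC(\beta)-g(\beta-\alpha)H(\beta),$$

with equality for the question "is $y\ge\beta$?". Its partial derivatives are

$$\partial_\alpha\Psi=q(H+H')(\alpha)+gH(\beta),\qquad \partial_\beta\Psi=qH(\beta)+\big(p-g(\beta-\alpha)\big)H'(\beta).$$

By (2) and (3), $\Psi$ is constant on the curve $(a(u),b(u))$. The constant is $1+\delta$, since our algorithm uses these pairs and has that ratio at every $y$. Three regions remain to be checked.

**Region I:** $\alpha\le\beta\le s$. Here $\partial_\beta\Psi\le q(H+H')(\beta)<0$, so raising $\beta$ to $s$ lowers $\Psi$.

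**Region II:** $s\le\alpha\le\beta$. Here $\partial_\alpha\Psi>0$, so lowering $\alpha$ to $s$ lowers $\Psi$.

**Region III:** $\alpha=a(u)$ and $\beta=b(v)$. By (3), $\partial_\alpha\Psi=g\big(H(b(v))-H(b(u))\big)$, which has the sign of $u-v$. The minimum over $u$ is attained only at $u=v$.

Thus $\Psi\ge1+\delta$, with equality exactly on the curve. This proves optimality.

*Fixed questions.* Fix $Q$. Truncating buy times at 1 increases no cost on $(0,1)\cup\{3\}$. The average ratio under $\mu_H$ is a continuous function of $(t_{\rm yes},t_{\rm no})\in[0,1]^2$, and it is at least $1+\delta$.

Equality requires the two times to be $a(u)$ and $b(u)$ for some $u$. It also requires $Q$ or its complement to agree with $[b(u),\infty)$ almost everywhere on $[s,\infty)$ with respect to $\mu_H$. So equality holds at no more than one point of the square.

Suppose that algorithms asking $Q$ have ratios tending to $1+\delta$. By compactness such a point exists, and their pairs of buy times converge to it in probability. For $a(u)<y<b(u)$, their excess at $y$ then has lower limit at least $q(1+a(u)-y)/y$. As $y\downarrow a(u)$, this tends to $q/a(u)\ge q/s>\delta$, a contradiction. ∎

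**Note:** As $q\to0$ we have $\delta(p)\sim\sqrt{q/2}$. To see this, take $y=1$, which gives $\delta=p\int a+q\int b$. From $a(u)\le qu/\delta$ we get $\delta\to0$. Concavity gives $\int a\ge s/2$, so $s\to0$ and $q/\delta\to0$. Hence $\delta\sim\int a\sim q/(2\delta)$.

**Note:** With one expert the gain is small. At $p=\frac34$, numerical evaluation gives $1+\delta\approx1.394$, against about $1.576$ for the deterministic algorithm of [1]. The original question already allows $1.408$: buy at $\min\{1,\ln(1+U/0.408)\}$, with $U$ uniform on $[0,q]$ after a yes and on $[q,1]$ after a no. The large gains come with several experts.

### 3.4 Multiple Experts

Fix an ordering and an integer $J\ge4$, and put $\tau=1/(100J)$. Divide the seasons into $J+1$ cells:

| Cell | Seasons | Shift |
|---|---|---|
| $0$ | $1-F(y)\ge\frac12$ | none needed |
| $1\le j<J$ | $2^{-j-1}\le1-F(y)<2^{-j}$ | $v_j=2^{-j-1}$ |
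| $J$ | $1-F(y)<2^{-J}$, including all $y\ge1$ | $v_J=0$ |

Let $\psi$ be the distribution function of the ratio of two independent uniform variables. Thus $\psi(r)=r/2$ for $r\le1$, and $\psi(r)=1-1/(2r)$ for $r\ge1$.

**Algorithm.**

1. Draw independent uniform words $w_0,\dots,w_J\in\{0,1\}^n$. Ask expert $i$ whether the word of the cell containing $y$ has a 1 in position $i$. Let $z$ be the vector of answers.
2. Put $U_j=2^{-n}\big(\operatorname{rank}(z\oplus w_j)-\xi_j\big)$, with independent $\xi_j$ uniform on $[0,1]$. A small $U_j$ is evidence for cell $j$.
3. If $U_j\le\tau$, put $\tilde U_j=U_j$. Otherwise draw $\tilde U_j$ afresh, uniformly from $(\tau,1]$.
4. Let $k$ minimize $\tilde U_j$ over $1\le j\le J$. Put $V=1-(1-\tilde U_k)^J$ and $W=\psi(V/\tilde U_0)$.
5. Buy at $T=F^{-1}(\lambda)$, where $\lambda=(W-v_k)\bmod1$.

The shift in step 5 handles seasons just below 1. For these it is best not to buy, and almost as good to buy immediately. Strong evidence selects the first option and weaker evidence selects the second.

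**Theorem 3.4.1.** Fix any season $y$ and any law of $E$, and let $\gamma=2^{-n}\,\mathbb E[\operatorname{rank}(E)-\frac12]$. The excess of the algorithm at $y$ is:

- **(a)** at most $60J\gamma\ln(e/\gamma)+2^{1-J}$;
- **(b)** at most $c+\tau$;
- **(c)** at most $c$, if the probabilities of the error vectors are nonincreasing in their rank.

In (c), if the law is not uniform, the excess is below $c$ by an amount that does not depend on $y$. In particular, the algorithm is safe.

*Proof.* Let $j$ be the cell of $y$, so that $z=w_j\oplus E$. Then $U_j=2^{-n}(\operatorname{rank}(E)-\xi_j)$ has mean $\gamma$. The other $U_i$ are independent uniform variables, independent of $U_j$. The same holds for the $\tilde U_i$.

Let $f(u)$ be the expected excess given $U_j=u$. This function does not depend on the law of $E$. By step 3, it is constant on $(\tau,1]$.

Suppose first that $E$ is uniform. Then all the $\tilde U_i$ are independent and uniform. Hence $V$ is uniform and independent of $k$, and so is $W$. It follows that $\lambda$ is uniform and $T$ has distribution function $F$. Lemma 3.2.2 gives

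$$\int_0^1f(u)\,du=c. \tag{4}$$

We now bound $f(u)$ for $u\le\tau$.

**Case 1:** $j=0$. Since $v_k\le\frac14$ and $F(y)\le\frac12$, the event $T\le y$ requires

$$W\in[v_k,\,v_k+F(y)]\subseteq[0,\tfrac34].$$

Given $k$, the variable $V=u\,\psi^{-1}(W)$ is uniform. The derivative of $\psi^{-1}$ is at most 8 on $[0,\frac34]$. So $\Pr(T\le y)\le8uF(y)\le8uy$, and $f(u)\le8u$.

**Case 2:** $1\le j<J$. Here $y>\frac12$, so the excess never exceeds 2. The event $k\ne j$ has probability at most $Ju$. Suppose that $k=j$.

- If $W<v_j$, then almost surely $\lambda>1-v_j\ge F(y)$, and the excess is 0.
- If $W\ge v_j$, then $T\le(e-1)W$ and $1-y\le1-F(y)<2v_j\le2W$. The excess is at most $2(e+1)W\le8W$.

**Case 3:** $j=J$. Again the excess never exceeds 2, and $\Pr(k\ne j)\le Ju$. If $k=J$, then $T\le(e-1)W$. The excess is then at most $T$ when $y\ge1$, and at most $2(2^{-J}+T)$ when $y<1$. Both bounds are at most $2^{1-J}+8W$.

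In Cases 2 and 3 we have $V\le Ju$. Put $\sigma=Ju/2$. Since $\psi(r)\le r/2$,

$$\mathbb E W\le\mathbb E\min(1,\sigma/\tilde U_0)=\sigma\ln(e/\sigma).$$

As $J\ge4$, all three cases give

$$f(u)\le2Ju+8\sigma\ln(e/\sigma)+2^{1-J}\qquad(u\le\tau). \tag{5}$$

Because $\sigma\le1/200$, the right side of (5) is less than $0.4$, and hence less than $c-0.18$. Together with (4) and $f\ge0$, this shows that the constant value $f_+$ of $f$ on $(\tau,1]$ satisfies

$$c+0.18\,\tau\ \le\ f_+\ \le\ \frac{c}{1-\tau}\ \le\ c+\tau. \tag{6}$$

This proves (b).

For $u\le\tau$, inequality (5) and $\sigma\ge u$ give $f(u)\le6Ju\ln(e/u)+2^{1-J}$. For $u>\tau$, we have $f(u)\le0.6\le60Ju$. So $f(u)\le60Ju\ln(e/u)+2^{1-J}$ everywhere. This bound is concave in $u$, and Jensen's inequality gives (a).

In (c), the density $\rho$ of $U_j$ is nonincreasing. The function $f-c$ is below $-0.18$ on $[0,\tau]$ and at least $0.18\tau$ on $(\tau,1]$. By (4),

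$$\mathbb Ef(U_j)-c=\int_0^1(f-c)\big(\rho-\rho(\tau)\big)\ \le\ -0.18\,\tau\int_0^1|\rho-\rho(\tau)| .$$

The right side does not depend on $y$, and it is negative unless the law is uniform. ∎

**Theorem 3.4.2.** Let $P$ be any law on $\{0,1\}^n$, and let $\gamma=\gamma(P)$.

- **(a)** Some safe algorithm, depending on $P$, has excess at most $150\,\gamma\ln^2(e/\gamma)$ under $P$.
- **(b)** Every algorithm with ratio at most $R$ under guessing has excess at least $\gamma/R$ under $P$. This holds even if it knows $P$ and asks adaptively.

*Proof.* For (a), order the error vectors by decreasing probability. Apply Theorem 3.4.1 with $J=\max\{4,\lceil\log_2(1/\gamma)\rceil+1\}$. Then $2^{1-J}\le\gamma$ and $J\le2.4\ln(e/\gamma)$.

For (b), use the same ordering. Let $U=2^{-n}(\operatorname{rank}(E)-\xi)$ with $\xi$ uniform on $[0,1]$, so that $\mathbb EU=\gamma$. Fix $t\le1/R$.

In the season $y=t$, the event $T\le t$ costs at least 1. So under guessing, $\Pr(T\le t)\le Rt$. By Lemma 3.2.3, the same bound holds in the season $y=3$. The numbers

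$$\varphi(x)=\Pr(T\le t\mid y=3,\ E=x)\in[0,1]$$

therefore have average at most $Rt$ over $x\in\{0,1\}^n$.

Under these constraints, $\sum_xP(x)\varphi(x)$ is largest when the most likely vectors are filled first. Its value is then $\Pr(U\le Rt)$. Hence the excess at $y=3$ under $P$ is at least

$$\mathbb E\min(T,1)\ \ge\ \int_0^{1/R}\Pr(U>Rt)\,dt\ =\ \gamma/R.\qquad∎$$

We do not know whether the logarithmic factors in (a) are necessary.

### 3.5 Unknown Accuracy and Correlation

Let $\mathcal A_n$ be the algorithm of Section 3.4 with $J=n+3$, using an ordering by increasing number of errors. It depends only on $n$.

**Corollary 3.5.1** (independent experts). Suppose the experts are independent, with common accuracy $p\in[\frac12,1]$. The ratio of $\mathcal A_n$ is at most $e/(e-1)$, and strictly less if $p>\frac12$. Its excess is at most

$$O(n^2)\,\big(\tfrac12+\sqrt{pq}\big)^n,$$

with an absolute implied constant. Every algorithm with ratio at most $R$ under guessing has excess at least

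$$\frac{\big(\frac12+\sqrt{pq}\big)^n}{2R(n+1)} .$$

*Proof.* The probability of an error vector is nonincreasing in its weight, so Theorem 3.4.1(c) gives the first claim.

Put $S=\big(\sum_i\sqrt{P_i}\big)^2$. Arikan's inequalities [13] state that

$$\frac S{n+1}\le\sum_iiP_i\le S .$$

The left one follows from Cauchy–Schwarz and $\sum_{i\le2^n}1/i\le n+1$. The right one follows from $i\sqrt{P_i}\le\sum_l\sqrt{P_l}$.

Here $S=(1+2\sqrt{pq})^n$. So $\gamma(P)$ lies between $\big(\frac12+\sqrt{pq}\big)^n/(2n+2)$ and $\big(\frac12+\sqrt{pq}\big)^n$. Apply Theorem 3.4.1(a), using $\gamma\ge2^{-n-1}$, and Theorem 3.4.2(b). ∎

**Corollary 3.5.2** (correlated experts). Let $p\in[\frac12,1]$. Suppose only that each expert has accuracy at least $p$. The joint law of the errors is arbitrary and may depend on $y$. As $n\to\infty$, the excess of $\mathcal A_n$ is at most

$$\frac{2q}{e-1}+O\Big(q\sqrt{\frac{\ln n}{n}}+\frac1{n^2}\Big),$$

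uniformly in $p$. For every $n$, every algorithm has excess at least $2q/(e-1)$ under some such law, even if it knows $p$.

*Proof.* Put $m=n/2-\sqrt{2n\ln n}$, which is positive for large $n$. By Hoeffding's inequality, an error vector of weight at most $m$ has rank at most $2^nn^{-4}$. Theorem 3.4.1(a), applied to that fixed vector, bounds the excess by $O(n^{-2})$.

By Markov's inequality, the weight exceeds $m$ with probability at most $qn/m$. For those vectors, Theorem 3.4.1(b) bounds the excess by $c+\tau$. Adding the two contributions gives the upper bound.

For the lower bound, let $E$ be uniform with probability $2q$ and zero otherwise. Each expert then has accuracy $p$. Draw $y$ from $\mu_0$. By Lemmas 3.2.2 and 3.2.3, the average excess given that $E$ is uniform is at least $c$. ∎

**Note:** Taking $m=n/4$ in the same proof bounds the excess by $2.4\,q+O(n^2e^{-n/8})$. So $O(\log(1/q))$ arbitrarily correlated experts already give ratio $1+O(q)$.

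This is impossible if all experts receive the same question, even a random one. They may then all err together and act as a single expert. Theorem 3.3.1 then forces excess at least $\delta(p)\sim\sqrt{q/2}$.

**Note:** Corollary 3.5.2 needs the errors to be independent of the skier's coins. Suppose instead that the experts can share a false belief about $y$, and consider an algorithm with excess at most $\varepsilon$, where $0<\varepsilon\le\frac14$.

With truthful answers at $y=3$, it buys by time $2\varepsilon$ with probability at least $\frac12$. At $y=2\varepsilon$, let all experts answer as though $y=3$ with probability $q$, and truthfully otherwise. Each expert is still right with probability at least $p$, but now

$$\varepsilon\ \ge\ \frac q2\cdot\frac{1-2\varepsilon}{2\varepsilon},\qquad\text{so}\qquad\varepsilon\ge\sqrt{q/8}.$$

In that stronger model, the square-root barrier of [1, 3] holds for any number of experts and any questions.

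## 4 Acknowledgments and References

### Acknowledgments

The expert model and the problem of dependent predictors come from [1]. The lower bounds use Yao's principle and the Neyman–Pearson argument. The other borrowed ideas are credited in Section 2.
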